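# A Short Proof that Double Q-learning Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning converges with probability one to the optimal action values of a finite discounted Markov decision process. The standard argument applies a general stochastic approximation theorem twice, and that theorem contains most of the work. We give a complete proof that needs only martingale convergence and an elementary lemma on running averages of real numbers. The main observation is that, on every sample path, the action values are bounded in terms of those that the same data would produce with discount factor zero. Convergence then follows from two inequalities of the form $\ell\le\gamma\ell$. Rewards may be unbounded, and the learning rates and exploration may depend on the entire past. Two examples show that the fair choice between the tables, on which the original proof also relies, cannot be omitted.

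## 1 Introduction

Double Q-learning was introduced by van Hasselt [1] to counter the overestimation of action values by Q-learning [2]. It acts in a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ and discount factor $\gamma$. At time $t$ it takes action $a_t$ in state $s_t$ and observes a reward $r_t$ and a next state $s_{t+1}$. Its goal is the solution $Q^*$ of the Bellman equation

$$Q^*(s,a)=E\Big\{r_t+\gamma\max_b Q^*(s_{t+1},b)\ \Big|\ s_t=s,\ a_t=a\Big\}. \tag{1}$$

Theorem 1 of [1] states that both tables kept by the algorithm converge to $Q^*$.

The proof sketched in [1] first shows that the tables approach each other, and then that they approach $Q^*$. Each stage invokes a lemma of Singh et al. [3], which extends a theorem of Jaakkola, Jordan and Singh [4] on asynchronous random contractions; see also Tsitsiklis [5]. Proofs for later variants of the algorithm follow the same route [6, 7]. Xiong et al. [8] obtain finite-time bounds by two coupled inductions over blocks of time, for bounded rewards and polynomial learning rates. For ordinary Q-learning with deterministic rewards, Regehr and Ayoub [9] give a nearly self-contained proof by way of an auxiliary MDP.

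**Contributions** We prove the theorem without any stochastic approximation theorem. We keep the two stages of [1] and its comparison of the update targets. What changes is that we first bound the tables, by a short pathwise induction. After that, each stage requires only the fact that a running average is asymptotically no larger than the numbers being averaged.

Section 2 proves this fact. Section 3 describes the algorithm and proves the theorem. Section 4, which the proof does not use, contains two examples concerning the hypotheses. Section 5 compares the argument with earlier ones, and Section 6 concludes.

## 2 Bounding a Running Average

This section involves no probability. We consider a running average with perturbations whose sum converges, not necessarily absolutely.

**Lemma 1.** *Let real sequences satisfy*

$$z_{t+1}=(1-\zeta_t)z_t+\zeta_t h_t+e_t,$$

*where $\zeta_t\in[0,1]$, $h_t$ is bounded and $\sum_t e_t$ converges. Then $z_t$ is bounded. If also $\sum_t\zeta_t=\infty$, then $\limsup_t|z_t|\le\limsup_t|h_t|$.*

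*Proof.* The tails $\rho_t=\sum_{u\ge t}e_u$ tend to zero, and $w_t=z_t+\rho_t$ satisfies

$$w_{t+1}=(1-\zeta_t)w_t+\zeta_t(h_t+\rho_t).$$

Take any $c>\limsup_t|h_t|$, and $n$ such that $|h_t+\rho_t|\le c$ for $t\ge n$. For these $t$ we have $|w_{t+1}|-c\le(1-\zeta_t)(|w_t|-c)$, and hence $|w_t|\le c+|w_n|\prod_{u=n}^{t-1}(1-\zeta_u)$. The product is at most one, and it tends to zero if $\sum_t\zeta_t=\infty$. $\square$

## 3 Double Q-learning

The algorithm keeps two tables, $Q^A$ and $Q^B$, indexed by pairs $x=(s,a)$. Write $x_t=(s_t,a_t)$. Let $a^*$ maximize $Q^A_t(s_{t+1},\cdot)$ and let $b^*$ maximize $Q^B_t(s_{t+1},\cdot)$, with any rule for ties. The two *targets* are

$$y^A_t=r_t+\gamma Q^B_t(s_{t+1},a^*),\qquad y^B_t=r_t+\gamma Q^A_t(s_{t+1},b^*).$$

One table is then chosen and moved toward its target. If $I^i_t$ is the indicator that table $i\in\{A,B\}$ is chosen, the update is

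$$Q^i_{t+1}(x)=Q^i_t(x)+\alpha_t(x)I^i_t\,\big(y^i_t-Q^i_t(x)\big), \tag{2}$$

where the learning rate $\alpha_t(x)$ is zero for $x\ne x_t$.

We compare the targets with each other and with the ideal target $y^*_t=r_t+\gamma\max_aQ^*(s_{t+1},a)$. In the maximum norm, put

$$d_t=\|Q^A_t-Q^B_t\|,\qquad \ell_t=\|Q^A_t-Q^*\|.$$

Suppressing the argument $s_{t+1}$, the definitions of $a^*$ and $b^*$ give

$$Q^B_t(a^*)-Q^A_t(a^*)\ \le\ Q^B_t(a^*)-Q^A_t(b^*)\ \le\ Q^B_t(b^*)-Q^A_t(b^*).$$

Also, $Q^B_t(a^*)$ is within $d_t$ of $Q^A_t(a^*)=\max_aQ^A_t(a)$, which is within $\ell_t$ of $\max_aQ^*(a)$. Therefore

$$|y^A_t-y^B_t|\le\gamma d_t,\qquad |y^A_t-y^*_t|\le\gamma(d_t+\ell_t). \tag{3}$$

### 3.1 Convergence in the Limit

Let $\mathcal F_t$ be the history up to and including the choice of $x_t$ and $\alpha_t$, and write $E_t$ for expectation given $\mathcal F_t$. Given $\mathcal F_t$, the pair $(r_t,s_{t+1})$ has the law that the MDP assigns to $x_t$. The only result we import is the textbook convergence theorem for square-integrable martingales [10, §12.13].

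**Lemma 2 (martingale convergence).** *Let each $e_t$ be square integrable and $\mathcal F_{t+1}$-measurable, with $E_t\{e_t\}=0$. If $\sum_tE_t\{e_t^2\}<\infty$ with probability one, then $\sum_te_t$ converges with probability one.*

**Theorem 1** (van Hasselt [1]). *Suppose that:*

1. *$\mathcal S\times\mathcal A$ is finite.*
2. *$\gamma\in[0,1)$.*
3. *The tables start from arbitrary fixed values and follow (2).*
4. *The table to update is chosen by a fair coin, independent of $\mathcal F_t$ and $(r_t,s_{t+1},a^*,b^*)$ jointly.*
5. *For every $x$, with probability one, $\alpha_t(x)\in[0,1]$, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$.*
6. *The rewards have finite variance.*

*Then $Q^A_t\to Q^*$ and $Q^B_t\to Q^*$ with probability one.*

Condition 4 spells out the selection rule used in the proof in [1], which requires a choice independent of the sample and gives each table weight $\frac12$. The statement printed there asks only that both tables be updated infinitely often. Section 4 shows that it is false if read that literally. Ergodicity, which is assumed in [1], is not needed, and infinitely many visits to each pair are implied by condition 5.

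*Proof.* By conditions 1 and 6, there is a constant $K$ with $E_t\{r_t^2\}\le K$. All table entries are square integrable, by induction on $t$. We apply Lemma 2 to finitely many series and discard the exceptional null sets.

*Step 1: the tables are bounded.* Feed the same rewards, learning rates and coins to the update with discount factor zero:

$$R^i_0=Q^i_0,\qquad R^i_{t+1}(x)=R^i_t(x)+\alpha_t(x)I^i_t\,\big(r_t-R^i_t(x)\big).$$

For fixed $i$ and $x$, this is the recursion of Lemma 1 with $\zeta_t=\alpha_t(x)I^i_t$, $h_t=E_t\{r_t\}$ and $e_t=\zeta_t(r_t-h_t)$. Here $E_t\{e_t\}=0$ by condition 4, and $E_t\{e_t^2\}\le K\alpha_t(x)^2$. Lemmas 2 and 1 therefore give $C=\sup_{t,i}\|R^i_t\|<\infty$.

Put $M=C/(1-\gamma)$. We claim that $\|Q^i_t-R^i_t\|\le\gamma M$ for both $i$ and all $t$. This is true at time zero. If it holds at time $t$, then

$$\|Q^i_t\|\le C+\gamma M=M \tag{4}$$

for both $i$, so $|y^i_t-r_t|\le\gamma M$. Each entry of $Q^i_{t+1}-R^i_{t+1}$ is a convex combination of its previous value and $y^i_t-r_t$. This proves the claim, and with it (4) for all $t$.

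*Step 2: each entry is a running average of expected targets.* Let $e^i_t(x)$ be the increment in (2) minus its conditional mean. By condition 4,

$$Q^i_{t+1}(x)=\big(1-\tfrac12\alpha_t(x)\big)Q^i_t(x)+\tfrac12\alpha_t(x)E_t\{y^i_t\}+e^i_t(x). \tag{5}$$

The increment has modulus at most $\alpha_t(x)(|r_t|+2m_t)$, where $m_t=\max_i\|Q^i_t\|$ is $\mathcal F_t$-measurable. Hence $E_t\{e^i_t(x)^2\}\le\alpha_t(x)^2(2K+8m_t^2)$. This is summable by (4), so $\sum_te^i_t(x)$ converges by Lemma 2.

*Step 3: take upper limits.* By (4), both $d=\limsup_td_t$ and $\ell=\limsup_t\ell_t$ are finite. We use Lemma 1 with $\zeta_t=\frac12\alpha_t(x)$.

Subtracting the two equations (5) shows that the lemma applies to $z_t=Q^A_t(x)-Q^B_t(x)$ with $h_t=E_t\{y^A_t-y^B_t\}$. Using (3) and maximizing over the finitely many $x$, we get

$$d\le\gamma d,\qquad\text{so}\qquad d=0.$$

Next, $\alpha_t(x)Q^*(x)=\alpha_t(x)E_t\{y^*_t\}$ by (1), because $\alpha_t(x)=0$ unless $x=x_t$. By (5), the lemma therefore also applies to $z_t=Q^A_t(x)-Q^*(x)$ with $h_t=E_t\{y^A_t-y^*_t\}$. Now (3) gives

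$$\ell\le\gamma(d+\ell)=\gamma\ell,\qquad\text{so}\qquad\ell=0.$$

Thus both tables converge to $Q^*$. $\square$

### 3.2 Separate Learning Rates

The experiments in [1] give each table its own learning rate. The proof covers this as well.

**Corollary 1.** *Theorem 1 remains true if table $i$ uses its own $\mathcal F_t$-measurable rate $\alpha^i_t(x)$, provided that both rates satisfy condition 5 and $\alpha^B_t(x)=(1+\eta_t(x))\alpha^A_t(x)$, where $\eta_t(x)\to0$ with probability one.*

*Proof.* Steps 1 and 2 hold with $\alpha^i$ in place of $\alpha$. Rewriting (5) for table $B$ with the rate $\alpha^A$ adds $\eta_t(x)\big(E_t\{y^B_t\}-Q^B_t(x)\big)$ to its expected target. This term tends to zero by (4), so the upper limits in Step 3 are unchanged. $\square$

For example, let the rate at a visit to $x$ be $(1+n^i_t(x))^{-\omega}$, where $\frac12<\omega\le1$ and $n^i_t(x)$ counts the earlier updates of $Q^i(x)$. Suppose every pair is visited infinitely often. By the strong law of large numbers for the coins, both rates at the $k$th visit are asymptotic to $(k/2)^{-\omega}$, so the corollary applies.

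## 4 Examples

The two examples in this section show why condition 4 is stated as it is. Updating both tables infinitely often is not enough, and neither is choosing between them with an independent coin of arbitrary bias.

### 4.1 A Single State

Take one state, one action, zero rewards and $\gamma=0$, so that $Q^*=0$. Let $Q^B_0=1$ and $\alpha_t=1/(t+2)$. Update $Q^B$ when $t+2$ is a perfect square, and $Q^A$ otherwise. Every condition printed in Theorem 1 of [1] holds, yet $Q^B_t\to\prod_{k\ge2}(1-k^{-2})=\frac12$.

### 4.2 A Cycle of Three States

Now let $Q^B$ be chosen by an independent coin with a small fixed probability $q>0$. We construct a recurring pattern of errors, in the spirit of the examples of Williams and Baird for asynchronous policy iteration [11].

The states follow the cycle $0\to1\to2\to0$ under either of two actions, $g$ and $b$. The reward is $-1$ for the pair $(0,b)$ and zero otherwise, so $Q^*(0,g)=0$. Set

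$$\beta=\gamma^3=0.9,\qquad L=\frac{\beta^3}{1-\beta^4}>2,\qquad N=\beta(1+\beta L)=L/\beta^2.$$

**Exact updates.** To *overwrite* an entry is to replace it by its target. A *round* overwrites all entries of state 2, then all entries of state 1, and then some entries of state 0. The targets in this last part are $r+\beta Q^B(0,a^*)$ for table $A$ and $r+\beta Q^A(0,b^*)$ for table $B$. Here the values and maximizers at state 0 are those from the start of the round. The following four rounds return state 0 to its starting values.

| Overwritten at state 0 | $Q^A(0,g)$ | $Q^A(0,b)$ | $Q^B(0,g)$ | $Q^B(0,b)$ |
|---|---|---|---|---|
| (start) | $-L$ | $-L-1$ | $0$ | $-1$ |
| action $b$, both tables | $-L$ | $-1$ | $0$ | $-1-\beta L$ |
| both actions, table $A$ | $-N$ | $-N-1$ | $0$ | $-1-\beta L$ |
| all entries | $0$ | $-1$ | $-\beta N$ | $-\beta N-1$ |
| all entries | $-L$ | $-L-1$ | $0$ | $-1$ |

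**Approximate updates.** Split the rounds into *stages*, each of which treats one pair. Suppose each stage leaves the two entries of its pair within $\delta=10^{-3}$ of the intended values, namely the current target for an overwritten entry and the previous value otherwise.

In every row, the two actions differ by at least 1 in each table. An error $\varepsilon<\frac12$ at state 0 therefore preserves the maximizers. After a round, the error is at most $\beta\varepsilon+3\delta$ in the overwritten entries and at most $\varepsilon+\delta$ in the others. An initial error of at most $\frac14$ thus stays at most $\frac14+9\delta$ for three rounds. After the fourth it is at most $\beta(\frac14+9\delta)+3\delta<\frac14$. Repeating the rounds forever gives $Q^A_t(0,g)<-1$ infinitely often.

**Realizing the stages.** Start from the first row, with all other entries zero. Entries and targets then remain in $[-1/(1-\gamma),0]$. In a stage for the pair $x$, visit $x$ repeatedly. At each visit use the next unused term of $q,q/2,q/3,\dots$ as the learning rate, and use rate zero at other pairs. End the stage when its rates sum to at least $q^{-2}$ if both tables are to be overwritten, or to at least $q^{-1/2}$ if only $A$ is. Condition 5 holds, and the targets for $x$ are constant during the stage.

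By Kolmogorov's maximal inequality, with probability at least $1-2q$ all partial sums of $\sum_t\alpha_t(x_t)(I^B_t-q)$ have modulus at most $q$. On this event, every stage of total rate $T$ gives table $B$ a total rate within $2q$ of $qT$, and gives the rest to $A$. As $q\to0$, uniformly over stages, the total rate $\sigma$ of an entry thus tends to infinity if it is to be overwritten, and to zero otherwise. The entry ends within $e^{-\sigma}/(1-\gamma)$ of its target and moves by at most $\sigma/(1-\gamma)$. For small $q$ all stages are therefore accurate to $\delta$, and convergence fails with probability at least $1-2q$.

The periodicity of the MDP is inessential. With probability $q^3$, let each transition go instead to a uniformly random state. This leaves $Q^*$ unchanged. Outside a further event of probability at most $2q^3$, the same inequality bounds the total rate on these transitions by $4q$ in every stage. They therefore change the outcome of a stage by at most $4q/(1-\gamma)$.

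## 5 Discussion

The theorems behind the standard proof [3–5] allow noise whose variance grows with the iterate. They are proved by combining a convergence result for averaged noise, a rescaling argument to control growth, and an induction over successively smaller bounds. In our proof the noise is removed by adding the tail of a series. Rescaling is replaced by the induction in Step 1, which works because a target is a reward plus $\gamma$ times a table entry. The successive bounds are replaced by an upper limit.

Step 1 also supplies something missing from the sketch in [1]. To apply the lemma of [3] to $Q^B-Q^A$, one must bound the noise variance in terms of that difference. But if the rewards vanish and both tables equal a constant $c$, the difference is zero while the coin contributes variance $4(1-\gamma)^2c^2$. Some control of the tables themselves is therefore required, and (4) provides it.

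Several ingredients have earlier sources. The first inequality in (3) and the effective rate $\frac12\alpha_t$ come from [1]. Lemma 1 is of a classical type, and absorbing the tail of the noise into the iterate is the perturbed state device described by Kushner and Yin [12]. Martingale tails are also used for ordinary Q-learning in [13], and taking upper limits in a contraction inequality is folklore. Step 1 extends to unbounded rewards the induction that is well known for bounded rewards [14, 8]. Its closest precedent is the action-replay process [2, 9], in which averaged rewards bound the values of an auxiliary MDP. Our contribution is the direct comparison in Step 1, the resulting short proof, and the examples.

## 6 Conclusion

The convergence of Double Q-learning follows from martingale convergence and one lemma on running averages, used three times. The first use bounds the tables, the second brings them together, and the third identifies their limit. The proof requires no bound on the rewards and no assumption on exploration beyond the learning rate conditions.

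**Future work** The example in Section 4.2 uses a strongly biased coin and a very uneven schedule of learning rates. We have not determined how much bias can be tolerated for a given discount factor, or whether bias can prevent convergence under a fixed exploration policy with the usual count-based rates.
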